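# The Number of Sample Points in a Stochastic Branch-and-Bound Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The stochastic branch-and-bound method of Madsen and Zertchaninov discards a box when some partial derivative has the same sign at all sample points. We determine how many points, chosen independently of the objective, are needed to keep a box containing the uniformly placed minimizer of a strictly convex quadratic in $n$ variables. The answer is of order $(n\log n)^{1/3}$. Random vertices attain it, whereas uniformly distributed points need order $n$. With at most $n^{1/3-\eta}$ points per box, $\eta>0$ fixed, and local searches confined to their boxes, the method takes doubly exponential time on some such quadratic. For general continuously differentiable functions we show that $O(n^3)$ predetermined vertices per box keep, in every sufficiently fine uniform grid, a box near each interior minimizer which is an isolated stationary point.

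## 1 Introduction

Branch-and-bound methods for the problem

$$f^*=\min\{f(x)\mid x\in D\},\qquad D=[0,1]^n, \tag{1}$$

split $D$ into boxes and discard those which cannot hold a solution. One reason for discarding a box is monotonicity: if a partial derivative has no zero in the box, then there is no stationary point in it. Interval methods verify this rigorously [7], but they need a formula for $f$.

Madsen and Zertchaninov [10] carried the scheme over to black-box functions by checking the signs of the partial derivatives at $N$ sample points. Since this check can be wrong, discarded boxes are split and tried again in an outer loop. Their convergence theorem puts no condition on $N$, and from experiments they recommend $N\ge n$ for multimodal problems.

We ask how far the method can be improved by a better choice of points. Any deterministic or random choice is allowed, and it may vary from box to box, but it must be independent of $f$. Put

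$$\Lambda=\frac{n\log(2N)}{N^3}. \tag{2}$$

Throughout, $n\ge2$, and $c,C$ denote positive absolute constants which may change from line to line. Our results are the following.

(a) For every choice of $N$ points there is a positive definite Hessian for which a box containing a uniformly placed minimizer is kept with probability at most $Ce^{-c\Lambda}$. If no box receives more than $N$ points, the outer loop can need about $2^{\exp(c\Lambda)}$ boxes to recover (Theorem 1).

(b) With $N$ random *vertices*, such a box is discarded with probability at most $C\Lambda$, for every strictly convex quadratic (Theorem 2). Thus (a) locates the threshold up to a constant factor.

(c) For an arbitrarily placed minimizer the convergence theorem of [10] fails as stated (Proposition 1). A guarantee can be restored if a box *near* the minimizer is allowed to find it. On fine uniform grids, $6n^2(n+1)$ fixed vertices per box suffice for every interior minimizer which is an isolated stationary point, however degenerate (Theorem 3).

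We know of no earlier bounds for this test. The closest work is that of Anikin, Gornov, Zarodnyuk and Gasnikov [2], who determine when the gradient signs at the centre of a box justify shrinking it. A quadratic passes the test whenever its minimizer lies in the convex hull of the samples. However, Dyer, Füredi and McDiarmid [5] showed that exponentially many random vertices are needed to enclose a random point, so (b) cannot be obtained in that way. Conclusions of type (c) are classical when all $2^n$ vertices of each box are examined, see Kuhn [8].

Section 2 describes the scheme, Section 3 proves (a) and (b), Section 4 proves the guarantee in (c), and Section 5 lists the test functions. The constants have not been optimized, and no claim is made about performance in small dimensions.

## 2 The General Scheme

**Definition 1** *A sampling rule with $N$ points assigns to every box a possibly random list of at most $N$ points of that box, independently of $f$. A box is discarded if, for some $i$ and some sign $\sigma$, we have $\sigma\,\partial_if>0$ at all its sample points. Otherwise it is kept.*

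### 2.1 The Outer Loop

We use the following features of the method in [10, Section 3].

- A box in which no stationary point is known is tested as in Definition 1. Local searches are started in it only if it is kept.
- A stationary point is *found* only through a search in a box which contains it.
- When an outer iteration ends, the treated boxes cover $D$. Each is split in two for the next outer iteration.
- A box with no known stationary point is split by halving a longest side. We take the one of lowest index.

The method also treats faces lying in $\partial D$, but these yield no interior points. In practice the authors let a search run in a 10% margin around its box. Our statements on running time and non-convergence do not cover an implementation which records limits in that margin.

Suppose that $f$ has only one stationary point $x^*$, uniformly distributed in $D$. Let $D=B_0\supset B_1\supset\cdots$ be the boxes around $x^*$ produced by repeated halving.

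**Lemma 1** *If each $B_l$ is kept with probability at most $p$, then with probability at least $1-Kp$ the method treats at least $2^K-1$ boxes before it finds $x^*$.*

**Proof:** With that probability $B_0,\dots,B_{K-1}$ are all discarded. Then $x^*$ is not found in the outer iterations $0,\dots,K-1$, and iteration $l$ treats at least $2^l$ boxes. ∎

### 2.2 The Original Sample Points

Two kinds of points are used in [10]. There are up to $2n+1$ *regular* points, each coordinate of which lies in the middle two thirds of the corresponding side. Any further points are independent and uniform in the box.

**Proposition 1** *Let $f(x)=|x-x^*|^2$.*

*(i) If only regular points are used and $x^*=(\frac12,\frac1{16},\frac12,\dots,\frac12)$, then $x^*$ is never found.*

*(ii) If $N\ge0$ uniform points are added and $x^*$ is uniform in a box $B$, then $B$ is kept with probability at most $\exp(-n/(3N+3))$.*

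**Proof:** (i) Consider a box produced by halving. If its first side is $[0,1]$, then its second side has length at least $1/2$. All samples then have $x_2\ge1/12$, so $\partial_2f>0$ at all of them. Otherwise all samples lie strictly on one side of the plane $x_1=1/2$. In both cases the box is discarded.

(ii) Scale $B$ to the unit cube. The box is discarded if some $x_j^*$ is below $1/6$ and below the $j$-th coordinates of all uniform points, or if the symmetric event occurs above $5/6$. For each $j$ this has probability

$$2\int_0^{1/6}(1-s)^N\,ds\ge\frac1{3N+3},$$

and different coordinates are independent. ∎

Part (i) contradicts Theorem 1 of [10], whose proof takes for granted that a small box around a stationary point reaches the local search.

Part (ii) shows that the original rule needs order $n$ points. That many are also enough for a strictly convex quadratic. The minimizer and the $N$ uniform points are exchangeable, so a given partial derivative is smallest or largest at $x^*$ with probability $2/(N+1)$. Hence $B$ is discarded with probability at most $2n/(N+1)$.

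## 3 The Sharp Threshold

The exponent $1/3$ has a simple origin. A uniform point of $[-1,1]^n$ has squared length about $n/3$, and a sample point has squared length at most $n$. In a random direction, the minimizer must therefore move out $\sqrt3$ times as many standard deviations as the samples in order to pass them. This turns a tail probability $1/N$ into about $1/N^3$.

### 3.1 A Lower Bound for All Sampling Rules

We use the random quadratic of Subsection 5.2, half of whose partial derivatives act nearly as independent random directions.

**Theorem 1** *Let any sampling rule with $N\ge1$ points be given.*

*(i) Let $B$ be a box whose sides differ by at most a factor 2, and let $f$ be the random quadratic 5.2 with $x^*$ uniform in $B$. Then $B$ is kept with probability at most $Ce^{-c\Lambda}$.*

*(ii) There is a strictly convex quadratic, with minimizer in the interior of $D$ and condition number at most $C\log(2N)$, on which the following holds with probability at least $1-Ce^{-c\Lambda}$: the method of Subsection 2.1 treats at least $2^{\exp(c\Lambda)}-1$ boxes before it finds the minimizer.*

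**Proof:** Let $m=\lfloor n/2\rfloor$ and $d=n-m$, and let a tilde denote projection on the last $d$ coordinates. Let $Q$ be the upper tail of the standard normal distribution, and define $t$ by $Q(t)=1/(8N)$. Then $t>1$, and $t^2$ is of order $\log(2N)$. For $i\le m$ the function 5.2 satisfies

$$t\,\partial_if(x)=\frac{x_i-x_i^*}{t}+\frac{\langle\gamma_i,\tilde x-\tilde x^*\rangle}{\sqrt d}, \tag{3}$$

where the $\gamma_i$ are independent standard Gaussian vectors in $\mathbb R^d$.

(i) Condition on the sample points $v_k$, and move the origin to the centre of $B$. Let $h$ be the largest half-side of $B$, and let $r$ be half the diameter of $\tilde B$, so that $r\ge h\sqrt d/2$. Put $z=\tilde x^*/r$ and $b_k=\tilde v_k/r$. Then $|b_k|\le1$. By (3), $B$ is discarded if for some $i\le m$

$$\langle\gamma_i,z-b_k\rangle>4/t\qquad\text{for all }k. \tag{4}$$

The coordinates of $z$ are independent, centred and bounded by $2/\sqrt d$, and $\mathbb E|z|^2=1/3$. Let $\epsilon=1/(12t^2)$. By Hoeffding's inequality,

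$$|z|^2\ge\tfrac13-\epsilon,\qquad \langle z,b_k\rangle\le\epsilon\quad\text{for all }k, \tag{5}$$

except with probability at most $(N+1)e^{-\epsilon^2d/8}$.

Fix $x^*$ satisfying (5), and put $e=z/|z|$. Then

$$\langle e,z-b_k\rangle\ge|z|-\frac{\epsilon}{|z|}\ge\frac{1/3-2\epsilon}{\sqrt{1/3-\epsilon}}\ge\frac{1-1/(2t^2)}{\sqrt3}\ge\frac1{\sqrt3\,(1+t^{-2})}.$$

Write $\gamma_i=Te+\gamma'$ with $\gamma'\perp e$. Each $\langle\gamma',b_k\rangle$ is a centred Gaussian of variance at most 1, so all of them are at most $t$ with probability at least $7/8$. In that case (4) holds as soon as $T>\sqrt3(t+9/t)$, because $(t+4/t)(1+t^{-2})\le t+9/t$.

Now $T$ is independent of $\gamma'$, and $Q(s)$ is of order $e^{-s^2/2}/s$ for $s\ge1$. Thus (4) has probability at least

$$\tfrac78\,Q\big(\sqrt3(t+9/t)\big)\ge\frac ct\,e^{-3t^2/2}\ge c\,t^2Q(t)^3\ge\frac{c\log(2N)}{N^3}.$$

The $m$ events (4) are independent, so $B$ is kept with probability at most

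$$e^{-c\Lambda}+(N+1)e^{-\epsilon^2d/8}.$$

Since $\epsilon^2d/8\ge cn/\log^2(2N)\ge c\Lambda\log(2N)$, the last term is at most $(2N)^{1-c\Lambda}$. This is at most $2^{1-c\Lambda}$ if $c\Lambda\ge1$. If $c\Lambda<1$, then (i) holds trivially for large enough $C$.

(ii) Take $x^*$ uniform in $D$. Given $B_l$, it is uniform in $B_l$, so (i) applies to each $B_l$. Apply Lemma 1 with $K=\lceil e^{c\Lambda/2}\rceil$, where $c$ is the constant of (i). The exceptional probability is at most $Ce^{-c\Lambda/2}$.

The Hessian is $L^TL$, where

$$L=\begin{pmatrix}t^{-1}I&G\\0&I\end{pmatrix}$$

and $G$ has rows $\gamma_i/\sqrt d$. The norm of an $m\times d$ standard Gaussian matrix exceeds $\sqrt m+\sqrt d+s$ with probability at most $e^{-s^2/2}$ [4]. Thus $\|G\|\le3$ except with probability $e^{-d/2}\le e^{-c\Lambda}$. In that case $\|L\|\le4$ and $\|L^{-1}\|\le4t$, so the condition number is at most $256t^2$. Averaging over $G$ and $x^*$ gives one fixed quadratic with the stated properties. ∎

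### 3.2 Random Vertices

To match Theorem 1 we must show that the Gaussian calculation is the worst case in every direction, including its logarithmic factor. We use exponential tilting. The recovery of the factor which Chernoff bounds miss is in the spirit of Talagrand [12].

Put $\psi(p)=p^3\log(e/p)$ and $\psi(0)=0$. This function increases on $[0,1]$.

**Lemma 2** *Let $X=\sum a_jU_j$ and $S=\sum a_j\varepsilon_j$, where the $U_j$ are independent and uniform on $[-1,1]$, and the $\varepsilon_j$ are independent random signs. For all real $a_j$ and $s$,*

$$\Pr(X>s)\le C\,\psi\big(\Pr(S>s)\big).$$

**Proof:** Write $p=\Pr(S>s)$. We may assume that all $a_j>0$. If $s<0$ then $p\ge1/2$, and if $s\ge\sum a_j$ then the left side vanishes. So let $0\le s<\sum a_j$, and put

$$M=\sum a_j\tanh a_j,\qquad V=\sum\min(a_j^2,1),\qquad \kappa=\sum\min(a_j^4,1),\qquad R=20+2\sqrt\kappa .$$

Multiplying $s$ and all $a_j$ by $\lambda>0$ changes neither probability. The quantity $M-R-s$ is continuous in $\lambda$. It tends to $-20$ as $\lambda\to0$ and to $+\infty$ as $\lambda\to\infty$. We may therefore assume that $s=M-R$.

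The function $a\tanh a-\log\cosh a$ is positive for $a>0$, behaves as $a^2/2$ at zero, and tends to $\log2$. Hence

$$J:=M-\sum\log\cosh a_j\ge cV. \tag{6}$$

*The tail of $X$.* The coefficients of $(3a)^{2k}/(2k)!$ in $\sinh(3a)/(3a)$ and in $\cosh^3a$ are

$$\frac1{2k+1}\qquad\text{and}\qquad\frac{1+3\cdot9^{-k}}4 .$$

They agree for $k=0,1$, and the first is strictly smaller for $k\ge2$. The ratio of the two functions also tends to zero as $a\to\infty$. Thus $\sinh(3a)/(3a)\le e^{-c\min(a^4,1)}\cosh^3a$, which gives

$$e^{-3s}\,\mathbb Ee^{3X}\le e^{-3J+3R-c\kappa}.$$

Let $\mathbb E'$ be expectation under the measure tilted by $e^{3X}$. Then

$$\Pr(X>s)=e^{-3s}\,\mathbb Ee^{3X}\cdot\mathbb E'\big[e^{-3(X-s)}1_{X>s}\big].$$

Under this measure the terms $a_jU_j$ are independent, with densities proportional to $e^{3y}$ on $[-a_j,a_j]$. The variance of such a term behaves as $a_j^2/3$ at zero and tends to $1/9$ at infinity. So $X$ is log-concave with variance at least $cV$. A log-concave density on the line is bounded by the reciprocal of its standard deviation [9]. The last expectation is therefore at most $\min(1,C/\sqrt V)$, and

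$$\Pr(X>s)\le\frac{C\,e^{-3J+3R-c\kappa}}{\sqrt{1+V}}. \tag{7}$$

*The tail of $S$.* Under the measure tilted by $e^S$, with expectation $\mathbb E''$, the signs are independent with means $\tanh a_j$, and

$$p=e^{-J}\,\mathbb E''\big[e^{-(S-M)}1_{S-M>-R}\big]. \tag{8}$$

Write $S-M=Y_1+Y_2$, where $Y_1$ collects the centred terms with $a_j>1$. Each has variance $a_j^2/\cosh^2a_j\le1$, and there are at most $\kappa$ of them. So $|Y_1|\le2\sqrt\kappa$ with probability at least $3/4$.

The terms of $Y_2$ are bounded by 2, and its variance $\tau^2$ is at most $V$. If $\tau\le10$, then $|Y_2|<20$ with probability at least $3/4$. If $\tau>10$, the Berry–Esseen theorem shows that the distribution function of $Y_2/\tau$ is within $2/\tau$ of the normal one. The normal measure of $(-x,x)$ is at least $0.47x$ for $0\le x\le2$, so $|Y_2|<20$ with probability at least $5/\tau$.

When both bounds hold, $|S-M|<R$. Since $Y_1$ and $Y_2$ are independent, (8) gives

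$$\frac{c\,e^{-J-R}}{\sqrt{1+V}}\le p\le e^{-J+R}. \tag{9}$$

*Comparison.* By (7) and the left inequality of (9),

$$\Pr(X>s)\le Cp^3(1+V)\,e^{6R-c\kappa}\le Cp^3(1+V),$$

because $12\sqrt\kappa-c\kappa$ is bounded above. The right inequality of (9), together with (6) and $\kappa\le V$, gives $\log(1/p)\ge cV-20-2\sqrt V$. Hence $1+V\le C\log(e/p)$. ∎

**Theorem 2** *Let $f$ be a quadratic with a fixed positive definite Hessian and a minimizer $x^*$ which is uniform in a box $B$. If the sample points are $N$ independent uniformly chosen vertices of $B$, then $B$ is discarded with probability at most $C\Lambda$.*

**Proof:** Scale $B$ to $[-1,1]^n$, and let $a$ be row $i$ of the scaled Hessian. At the $k$-th sample, $\partial_if=S_k-X$, where $X$ and the $S_k$ are independent and distributed as in Lemma 2.

Let $p(s)=\Pr(S>s)$. By the quantile coupling we can arrange that $p(S_k)\le W_k$, with the $W_k$ independent and uniform on $[0,1]$. Put $W=\min W_k$. Lemma 2 gives

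$$\Pr\big(X>\max_kS_k\big)\le C\,\mathbb E\psi(W).$$

Since $\log(e/x)\le1/x$, we have $\psi(W)\le W^3\log N+W^2/N$. Moreover $\mathbb EW^3\le6/N^3$ and $\mathbb EW^2\le2/N^2$. So $\partial_if$ is negative at all samples with probability at most $C\log(2N)/N^3$. The positive sign is symmetric, and summing over the $2n$ possibilities proves the theorem. ∎

By Theorems 1 and 2, the least $N$ for which some rule keeps a cube with probability at least $1/2$, for every positive definite Hessian and a uniformly placed minimizer, is

$$N=\Theta\big((n\log n)^{1/3}\big).$$

## 4 A Guarantee for General Functions

We now drop the assumptions that $f$ is quadratic and that its minimizer is random. In return we only ask that some box near $x^*$ be kept. Vertices have a second advantage here: neighbouring boxes share them, and two boxes with a common sample point cannot be discarded for opposite reasons.

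A *uniform grid* with mesh $h=(h_1,\dots,h_n)$ consists of the boxes

$$B^z=\prod_j\,[z_jh_j,(z_j+1)h_j],\qquad z\in\mathbb Z^n .$$

For each $q\in\{0,1\}^n$, every box has exactly one vertex whose integer coordinates are congruent to $q$ modulo 2. We call it the *$q$-vertex*.

**Definition 2** *A list $q^1,\dots,q^N\in\{0,1\}^n$ is balanced if*

$$\Big|\frac1N\sum_k(-1)^{\sum_{j\in Z}q^k_j}\Big|\le\frac1{2n}\qquad\text{for all nonempty }Z\subseteq\{1,\dots,n\}.$$

*The corresponding mirrored rule samples the $q^k$-vertices of every box.*

The pattern is thus reflected when we pass from a box to its neighbour. Balanced lists are small-bias sets in the sense of Naor and Naor [11]. They exist for $N=6n^2(n+1)$, since by Hoeffding's inequality a random list fails with probability at most $2^{n+1}e^{-N/(8n^2)}<1$.

**Theorem 3** *Let $f$ be continuously differentiable, and let $x^*$ be an interior local minimizer which is an isolated stationary point. Let $U\subset D$ be a closed ball centred at $x^*$. Every uniform grid with sufficiently small $|h|$ has the following properties.*

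*(i) The mirrored rule of any balanced list keeps at least one box contained in $U$.*

*(ii) There is a box in $U$ such that, for each $i$ and each sign $\sigma$, we have $\sigma\,\partial_if\le0$ on at least a fraction $1/(16n^2)$ of its vertices. Hence $N$ independent random vertices keep it with probability at least $1-2n\,e^{-N/(16n^2)}$.*

As in the work of Azrieli and Shmaya on games [3], we first use topology to find a suitable product distribution and then pass to single points. The second step uses reflections in the orthogonal decomposition of Efron and Stein [6]. We also need the following classical fact [1]: the gradient of a $C^1$ function has Brouwer index 1 at a local minimizer which is an isolated stationary point.

**Proof:** Shrink $U$ so that $x^*$ is its only stationary point, and put $\theta=1/(16n^2)$. We give *labels* $\pm e_i$ to boxes, where $e_i$ is the $i$-th unit vector.

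- For (i), a box has label $\sigma e_i$ if $\sigma\,\partial_if>0$ at all its sample points.
- For (ii), it has label $\sigma e_i$ if $\sigma\,\partial_if\le0$ on less than a fraction $\theta$ of its vertices.

In either case assume, for a contradiction, that every box in $U$ has a label.

*A balanced distribution.* For $x\in\mathbb R^n$ define a product probability distribution on $\mathbb Z^n$ by

$$\nu_x(z)=\prod_j\max\big(0,\,1-|x_j/h_j-z_j|\big).$$

Let $U'$ be the concentric ball of half the radius, and let $\beta>0$ be the minimum of $\|\nabla f\|_\infty$ on $\partial U'$. Take $|h|$ less than half the radius of $U'$. Take it also so small that $\nabla f$ changes by less than $\beta/2$, in the maximum norm, between points of $U$ at distance at most $|h|$.

Choose one label $\ell(z)$ for each box in $U$, as follows. If $\nu_x(z)>0$ for some $x\in\partial U'$, take a partial derivative of largest modulus at the corner $(z_jh_j)_j$, with its sign. Its modulus exceeds $\beta/2$. It therefore has that sign throughout $B^z$, so it does give a label, and also at every $x\in\partial U'$ with $\nu_x(z)>0$. For all other boxes take any label.

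The map $F(x)=\sum_z\nu_x(z)\ell(z)$ is continuous on $U'$, and $\langle F,\nabla f\rangle>0$ on $\partial U'$. So $F$ has degree 1 and vanishes at some $x\in U'$. Under $\nu_x$, the labels $e_i$ and $-e_i$ are then equally likely for every $i$. For some $i$ their common probability $\alpha$ is at least $1/(2n)$.

The support of $\nu_x$ lies in a set $\{w-u\mid u\in\{0,1\}^n\}$ with $w\in\mathbb Z^n$. We thus have a product distribution $\nu$ on $\{0,1\}^n$ and two sets

$$A^\pm=\{u\mid\ell(w-u)=\pm e_i\},\qquad \nu(A^+)=\nu(A^-)=\alpha\ge\frac1{2n}. \tag{10}$$

*Reflections.* Let $E_j$ be the operator on $L^2(\nu)$ which averages over coordinate $j$. The $E_j$ are commuting orthogonal projections. Put

$$T_q=\{j\mid q_j\equiv w_j \bmod 2\},\qquad R_q=\prod_{j\in T_q}(2E_j-I).$$

Each $R_q$ is an isometry, and $(R_qg)(u)$ involves only values of $g$ at points which agree with $u$ outside $T_q$.

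The $q$-vertex of $B^{w-u}$ has integer coordinate $w_j$ for $j\in T_q$, and $w_j+1-2u_j$ otherwise. So it depends only on the coordinates of $u$ outside $T_q$. For sets $A,A'\subseteq\{0,1\}^n$, identified with sets of boxes, it follows that

$$\langle1_A,R_q1_{A'}\rangle=0\quad\text{unless a box of }A\text{ and a box of }A'\text{ have the same }q\text{-vertex}. \tag{11}$$

The space $L^2(\nu)$ is the orthogonal sum of the spaces $H_Z$ on which $E_j=0$ for $j\in Z$ and $E_j=I$ for $j\notin Z$. Here $H_\emptyset$ consists of the constants. On $H_Z$ the operator $R_q$ is multiplication by

$$(-1)^{\sum_{j\in Z}(1+w_j+q_j)}. \tag{12}$$

*Part (i).* By (12) and Definition 2, the average of the $R_{q^k}$ fixes the constants and has norm at most $1/(2n)$ on their orthogonal complement. By (10),

$$\frac1N\sum_k\langle1_{A^+},R_{q^k}1_{A^-}\rangle\ge\alpha^2-\frac{\alpha(1-\alpha)}{2n}>0 .$$

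By (11), a box labelled $e_i$ and a box labelled $-e_i$ share a sample point. There $\partial_if$ is both positive and negative, a contradiction.

*Part (ii).* Let $q$ be uniform in $\{0,1\}^n$. By (12), $\mathbb E_qR_q$ is the projection on the constants, so $\mathbb E_q\langle1_{A^+},R_q1_{A^-}\rangle=\alpha^2$.

Let $A^\pm_q$ consist of the boxes of $A^\pm$ at whose $q$-vertex $\pm\partial_if\le0$. By the definition of the labels, $\mathbb E_q\nu(A_q^\pm)<\theta\alpha$. By (11), the sets $A^+\setminus A_q^+$ and $A^-\setminus A_q^-$ give inner product zero. Therefore

$$\langle1_{A^+},R_q1_{A^-}\rangle=\langle1_{A_q^+},R_q1_{A^-}\rangle+\langle1_{A^+\setminus A_q^+},R_q1_{A_q^-}\rangle\le\sqrt{\alpha\,\nu(A_q^+)}+\sqrt{\alpha\,\nu(A_q^-)} .$$

Averaging over $q$ and using Jensen's inequality gives $\alpha^2<2\alpha\sqrt\theta=\alpha/(2n)$, which contradicts (10). The last assertion of (ii) is a union bound over $i$ and $\sigma$. ∎

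Theorem 3 gives a replacement for the convergence theorem of [10]. In outer iteration $l$, apply the mirrored rule to the $2^l$ congruent boxes obtained from $D$ by halving. Start a local search in each kept box, and allow it to leave that box. Assume, as in [10], that there are finitely many stationary points and that a search converges to a stationary point whenever it starts close enough to it. Then, for all large $l$, every global minimizer in the interior of $D$ is the limit of one of these searches.

Unlike the bounds of Section 3, the sample sizes in Theorem 3 are not claimed to be optimal.

## 5 Test functions

### 5.1 Sphere function

Dimension: $n\ge2$

Interval: $D=[0,1]^n$

Formula:
$$f(x)=|x-x^*|^2$$

Global minimum: 0

Set of minimizers: $\{x^*\}$

### 5.2 Random coupled quadratic

Dimension: $n=m+d\ge2$, with $m=\lfloor n/2\rfloor$

Interval: $D=[0,1]^n$

Formula:
$$f(x)=\frac12\sum_{i=1}^m\left(\frac{x_i-x_i^*}{t}+\frac{\langle\gamma_i,\tilde x-\tilde x^*\rangle}{\sqrt d}\right)^2+\frac12|\tilde x-\tilde x^*|^2$$

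where $\tilde x=(x_{m+1},\dots,x_n)$, $Q(t)=1/(8N)$, and $\gamma_1,\dots,\gamma_m$ are standard Gaussian vectors in $\mathbb R^d$, independent of each other and of $x^*$.

Global minimum: 0

Set of minimizers: $\{x^*\}$

## References

[1] H. Amann (1982) *A note on degree theory for gradient mappings.* Proc. Amer. Math. Soc. 85, 591-595.

[2] A.S. Anikin, A.Yu. Gornov, T.S. Zarodnyuk and A.V. Gasnikov (2026) *Greedy sign-based box splitting: exact solvable classes, sharp thresholds and order-oracle complexity.* arXiv:2609.37444.

[3] Y. Azrieli and E. Shmaya (2013) *Lipschitz games.* Mathematics of Operations Research 38, 350-357.

[4] K.R. Davidson and S.J. Szarek (2001) *Local operator theory, random matrices and Banach spaces.* In "Handbook of the Geometry of Banach Spaces", Vol. 1, Johnson and Lindenstrauss, eds. 317-366.

[5] M.E. Dyer, Z. Füredi and C. McDiarmid (1992) *Volumes spanned by random points in the hypercube.* Random Structures and Algorithms 3, 91-106.

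[6] B. Efron and C. Stein (1981) *The jackknife estimate of variance.* Annals of Statistics 9, 586-596.

[7] E. Hansen (1992) *Global Optimization using Interval Analysis.* Marcel Dekker, New York.

[8] H.W. Kuhn (1960) *Some combinatorial lemmas in topology.* IBM Journal of Research and Development 4, 518-524.

[9] L. Lovász and S. Vempala (2007) *The geometry of logconcave functions and sampling algorithms.* Random Structures and Algorithms 30, 307-358.

[10] K. Madsen and S. Zertchaninov (1998) *A New Branch-and-Bound Method for Global Optimization.* Report, Department of Mathematical Modelling, Technical University of Denmark.

[11] J. Naor and M. Naor (1993) *Small-bias probability spaces: efficient constructions and applications.* SIAM Journal on Computing 22, 838-856.

[12] M. Talagrand (1995) *The missing factor in Hoeffding's inequalities.* Ann. Inst. H. Poincaré Probab. Statist. 31, 689-702.
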